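# A short drift proof of absorption for adaptive sampling line search with integer variables and a mildly-coercive objective

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the convergence theorem of Ragavan, Hunter, Pasupathy, and Taaffe for ADALINE, an algorithm for simulation optimization on the integer lattice. Like them, we assume an objective that is bounded below, fresh unbiased samples, and three properties of the search: sufficient decrease, monotone line search, and bounded steps. We replace their analysis by one drift inequality and a telescoping sum. First, for a mildly-coercive objective, we recover their theorem in full: the objective values form an almost-supermartingale, and the iterates are absorbed into the set of local minima with probability one. We need only bounded variance and $\sum_k 1/\lambda_k<\infty$, where $\lambda_k$ is the minimum sample size in iteration $k$, and we also obtain a finite expected number of non-optimal iterates. Second, without mild coercivity, the same argument gives the almost-supermartingale property and vanishing max-descent when $\sum_k\lambda_k^{-1/2}<\infty$. The published statement for general objectives allows slower growth, and we show that it is false when $\lambda_k=(k+2)^2$.

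**Keywords** Simulation optimization · Adaptive sampling · Integer variables · Drift inequality

**Mathematics Subject Classification** 90C15 · 90C10 · 60G42

## 1 Introduction

We study the problem

$$\text{minimize: } f(x):=\mathbb E[F(x,\xi)]\qquad\text{subject to: } x\in\mathcal X\subseteq\mathbb Z^d,\tag{Q}$$

where $f$ is available only through simulated values of $F$. A feasible point is a *local minimum* if no feasible point at Euclidean distance one has a smaller objective value. We write $\mathcal L$ for the set of local minima.

Ragavan, Hunter, Pasupathy, and Taaffe [7] introduced ADALINE to find a point of $\mathcal L$. Their main convergence result assumes that the minimum sample sizes satisfy

$$\lambda_k^{-1}k^{1+\gamma}=O(1)\quad\text{for some }\gamma>0,\tag{1}$$

and it comes in two stages. Their Theorem 1 asserts that the objective values $f(X_k)$ at the iterates form an almost-supermartingale, and that the best improvement available next to $X_k$ tends to zero with probability one (w.p.1). Their Theorem 2 concludes that if $f$ is mildly-coercive, then w.p.1, $X_k\in\mathcal L$ for all large $k$.

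### 1.1 Approach and key results

Our proof keeps the descent term inside the supermartingale inequality. Outside $\mathcal L$, mild coercivity makes this term large enough to pay for the sampling error. Inside $\mathcal L$, the objective can rise only by at least a fixed amount, so its rise is bounded by a multiple of the *squared* error, whose mean is $O(1/\lambda_k)$. Summing over $k$ finishes the proof.

Under the assumptions in Sect. 2.2 and the three properties from [7] recalled in Sect. 3, we obtain the following.

| Statement in [7] | Objective | Range in (1) | Outcome |
|---|---|---|---|
| Theorems 1 and 2 | mildly-coercive | every $\gamma>0$ | proved, Theorem 1(a) |
| Theorem 1 | general | $\gamma>1$ | proved, Theorem 1(b) |
| Theorem 1 | general | $0<\gamma\le1$ | false, Proposition 1 |

Thus the absorption theorem is proved at full strength. We do not prove Theorem 1 of [7] as printed, because the range that we omit admits a counterexample. The rate and oracle complexity results [7, Theorems 3 and 4] are outside our scope, apart from Remark 1.

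The whole proof consists of Lemma 1 and Sect. 4. Section 5 gives the counterexample, and Appendix A covers a weaker reading of the hypotheses of [7].

### 1.2 Existing analyses

The only earlier convergence analysis of ADALINE that we know is that of [7]. It uses Bernstein's inequality and the first Borel–Cantelli lemma to control errors, and then applies the Robbins–Siegmund theorem [9]. A subsequence argument with Lévy's extension of Borel–Cantelli gives vanishing descent. Absorption requires confining the iterates to a finite set and repeating that argument. Our proof needs none of these steps, and its only outside ingredient is Doob's $L^2$ inequality.

The individual devices are not new. Inequality (4) below, without its descent term, is essentially [7, Eq. (13)]. Telescoping an expected decrease is standard for stochastic gradient methods [1] and stochastic direct search [3]. The closest instance we know is Rinaldi, Vicente, and Zeffiro [8, Theorem 3.1], where an acceptance threshold pays for the error. Gaps between objective values on a finite set are used by Kleywegt, Shapiro, and Homem-de-Mello [6], and also in [7]. Viewing sample means as a reversed martingale is due to Doob; see [11, Sect. 14.5]. Our contribution is to combine these devices into one inequality that holds both inside and outside $\mathcal L$.

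Local convergence of other lattice algorithms is established in [4, 5, 10]. For a recent Borel–Cantelli analysis of noisy random search, see [12].

## 2 Preliminaries

### 2.1 Definitions and a useful result

**Definition 1** The *descent available at* $x\in\mathcal X$ is
$$D(x):=f(x)-\min\{f(y):y\in\mathcal X,\ \|y-x\|\le1\}\ge 0.$$

Hence $\mathcal L=\{x:D(x)=0\}$, and $-D$ is the max-descent function of [7], taken over feasible neighbors.

**Definition 2** The function $f$ is *mildly-coercive* if $\limsup_n D(x_n)>0$ whenever $x_n\in\mathcal X$ and $\|x_n\|\to\infty$.

**Definition 3** An integrable process $(V_k)$ adapted to $(\mathcal F_k)$ is an *almost-supermartingale* if $\mathbb E[V_{k+1}\mid\mathcal F_k]\le V_k+Y_k$ for all large $k$, where the $Y_k$ are positive, integrable, adapted, and summable w.p.1.

The next lemma controls a sample mean however its sample size is chosen.

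**Lemma 1** *Let $\bar Z_m$ be the mean of the first $m$ terms of an i.i.d. sequence $(Z_i)$ with mean zero and variance at most $\sigma^2$. For each integer $\lambda\ge1$,*
$$\mathbb E\Big[\sup_{m\ge\lambda}\bar Z_m^2\Big]\le 4\sigma^2/\lambda .$$

*Proof* Fix $n\ge\lambda$. By symmetry, $\mathbb E[Z_i\mid \bar Z_{m+1},\dots,\bar Z_n]=\bar Z_{m+1}$ for $i\le m+1\le n$. Hence $\bar Z_n,\bar Z_{n-1},\dots,\bar Z_\lambda$ is a martingale. Doob's inequality [11, Sect. 14.11] states that a square-integrable martingale $W_1,\dots,W_r$ satisfies $\mathbb E[\max_jW_j^2]\le4\mathbb E[W_r^2]$. Apply it, use $\mathbb E[\bar Z_\lambda^2]\le\sigma^2/\lambda$, and let $n\to\infty$. □

### 2.2 Standing assumptions

Let $X_0=x_0$ be fixed. Let $\mathcal F_k$ be the history before iteration $k$, so that $X_k$ is $\mathcal F_k$-measurable.

**Assumption 1** $f_*:=\inf_{x\in\mathcal X}f(x)>-\infty$.

**Assumption 2** There is $\sigma\in(0,\infty)$ such that $F(x,\xi)$ has mean $f(x)$ and variance at most $\sigma^2$ for every $x\in\mathcal X$.

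**Assumption 3** Iteration $k$ uses i.i.d. copies $\xi_{k,1},\xi_{k,2},\dots$ of $\xi$ that are independent of $\mathcal F_k$. Its estimates are $\bar F_k(x,m):=m^{-1}\sum_{i=1}^mF(x,\xi_{k,i})$.

This is the sampling model of [7, Sect. 2.2] with a weaker moment condition. There, $S(\xi):=\sup_{x\in\mathcal X}|F(x,\xi)-f(x)|$ is required to be sub-exponential, which implies our variance bound.

## 3 The ADALINE algorithm

Iteration $k$ starts with a sequential test at $X_k$. The test samples the feasible neighbors until one of them, $\widetilde X_k$, appears significantly better than $X_k$ at some sample size $M_k\ge\lambda_k$. Here $(\lambda_k)$ is a deterministic sequence of positive integers. Line searches on $\bar F_k(\cdot,M_k)$ then lead from $\widetilde X_k$ to $X_{k+1}$. If the test never ends, we set $X_{j+1}=\widetilde X_j=X_k$ and $M_j=\lambda_j$ for all $j\ge k$.

The convergence proofs in [7] take three properties of this scheme as their input. We adopt the same three as hypotheses and do not rederive them from the pseudocode. Let
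$$A_k:=\{f(\widetilde X_k)=f(X_k)-D(X_k)\}$$
be the event that the test returns a best point of the neighborhood.

**Property 1** (Sufficient decrease) There are $\kappa>0$ and $k_0$ such that, for $k\ge k_0$, $P\{A_k\mid\mathcal F_k\}\ge\kappa$ on $\{X_k\notin\mathcal L\}$.

**Property 2** (Monotone search) $M_k\ge\lambda_k$ and $\bar F_k(X_{k+1},M_k)\le\bar F_k(\widetilde X_k,M_k)\le\bar F_k(X_k,M_k)$.

**Property 3** (Bounded steps) There is $R\ge1$ such that $\|X_{k+1}-X_k\|\le R$ for all $k$.

Property 2 includes the exit conditions of the test [7, Eqs. (5a), (5b)]. The outputs $\widetilde X_k$ and $M_k$ are $\mathcal F_{k+1}$-measurable. (They are called $\mathcal F_k$-measurable in [7, Sect. 4], but they depend on the fresh sample.) We take $k_0$ and $R$ to be constants. Appendix A shows that the almost sure conclusions persist, under the noise assumption of [7], if they depend on the sample path.

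## 4 Asymptotic analysis

**Theorem 1** *Let Assumptions 1–3 and Properties 1–3 hold. Suppose that either*

*(a) $f$ is mildly-coercive and $\sum_k\lambda_k^{-1}<\infty$, or*

*(b) $\sum_k\lambda_k^{-1/2}<\infty$.*

*Then there are constants $y_k>0$ with $\sum_ky_k<\infty$, and an index $k_1$, such that*

$$\mathbb E[f(X_{k+1})\mid\mathcal F_k]\le f(X_k)-\tfrac\kappa2D(X_k)+y_k\quad\text{w.p.1 for all }k\ge k_1.\tag{2}$$

*Consequently:*

1. *$(f(X_k))$ is an almost-supermartingale.*
2. *$\mathbb E\big[\sum_kD(X_k)\big]<\infty$, so $D(X_k)\to0$ w.p.1.*
3. *If $f$ is mildly-coercive, the number of $k$ with $X_k\notin\mathcal L$ has finite mean. In particular, w.p.1, $X_k\in\mathcal L$ for all large $k$.*

Condition (1) gives the summability in (a) for every $\gamma>0$, and that in (b) for every $\gamma>1$.

*Proof* *(One iteration)* Write $\Delta_k:=f(X_{k+1})-f(X_k)$ and $\mathcal B(x):=\{y\in\mathcal X:\|y-x\|\le R\}$, and put
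$$e_k:=2\max_{y\in\mathcal B(X_k)}\ \sup_{m\ge\lambda_k}|\bar F_k(y,m)-f(y)|.$$
Given $\mathcal F_k$, the set $\mathcal B(X_k)$ is fixed and has at most $(2R+1)^d$ points. Applying Lemma 1 at each of them gives

$$\mathbb E[e_k^2\mid\mathcal F_k]\le C/\lambda_k,\qquad C:=16(2R+1)^d\sigma^2.\tag{3}$$

The points $X_k,\widetilde X_k,X_{k+1}$ all lie in $\mathcal B(X_k)$. Property 2 therefore yields $f(X_{k+1})\le\min\{f(X_k),f(\widetilde X_k)\}+e_k$, so

$$\Delta_k\le e_k-D(X_k)\,\mathbb I\{A_k\}.\tag{4}$$

By (3), the Cauchy–Schwarz inequality, and Property 1,

$$\mathbb E[\Delta_k\mid\mathcal F_k]\le\sqrt{C/\lambda_k}-\kappa D(X_k)\quad\text{for }k\ge k_0.\tag{5}$$

In case (b), this proves (2) with $y_k=\sqrt{C/\lambda_k}$.

*(Using mild coercivity)* If $f$ is mildly-coercive, then $\{x:D(x)<1/n\}$ is finite for some $n$. Otherwise we could choose points $x_n$ with $\|x_n\|\ge n$ and $D(x_n)<1/n$. Hence $\mathcal L$ is finite and $D$ is bounded away from zero outside $\mathcal L$. We can thus fix $\eta>0$ such that

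- $D(x)\ge\eta$ whenever $x\notin\mathcal L$;
- $f(y)-f(x)\ge\eta$ whenever $x\in\mathcal L$, $y\in\mathcal B(x)$, and $f(y)>f(x)$.

In case (a), choose $k_1\ge k_0$ with $\sqrt{C/\lambda_k}\le\kappa\eta/2$ for all $k\ge k_1$, and consider such a $k$. On $\{X_k\notin\mathcal L\}$, the right side of (5) is at most $-\frac\kappa2D(X_k)$. On $\{X_k\in\mathcal L\}$, we have $D(X_k)=0$, and either $\Delta_k\le0$ or $\eta\le\Delta_k\le e_k$. Either way, $\Delta_k\le e_k^2/\eta$. By (3), inequality (2) holds with $y_k=C/(\eta\lambda_k)$.

*(Summing)* By Property 3, each $X_k$ takes finitely many values, so $f(X_k)$ and $D(X_k)$ are integrable. Part 1 follows from (2) because $D\ge0$. Taking expectations in (2) and telescoping gives
$$\frac\kappa2\sum_{k\ge k_1}\mathbb E[D(X_k)]\le\mathbb E[f(X_{k_1})]-f_*+\sum_{k\ge k_1}y_k<\infty,$$
which is Part 2. Part 3 follows since $\mathbb I\{X_k\notin\mathcal L\}\le D(X_k)/\eta$. □

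## 5 A counterexample for the remaining range

The proof in [7] reaches $\gamma\le1$ for general $f$ through its Eq. (4), which applies Bernstein's inequality to the uncentered variables $S(\xi_i)$. That bound cannot hold, since $P\{m^{-1}\sum_{i\le m}S(\xi_i)>t\}\to1$ for $0<t<\mathbb E[S(\xi)]$. It leads to a mean absolute error of order $\lambda_k^{-1}$ in [7, Eq. (15)], in place of $\lambda_k^{-1/2}$. We now show that the conclusion itself fails. The example is a ratchet driven by state-dependent noise, a mechanism known in physics [2].

We run ADALINE with $d=1$, one replication per pass, line search limit $b_1=2$, and any level $\alpha\in(0,1/2)$. On an interval of integers the line search then returns its starting point, and an iteration of [7, Algorithms 1–3] reduces to the following rule.

At $x=X_k$, after $m$ replications, each feasible neighbor $y$ has a ratio $T(y)$. It equals $\bar F_k(x,m)-\bar F_k(y,m)$ divided by the estimated standard error of this difference. A nonzero difference with zero standard error has ratio $\pm\infty$. At the first $m\ge\lambda_k$ for which some ratio reaches the Student critical value $t_{\alpha,m-1}>0$, the algorithm moves to the neighbor with the largest ratio.

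**Proposition 1** *Let $\lambda_k=(k+2)^2$, which satisfies (1) for every $\gamma\in(0,1]$. There is a problem on $\mathcal X=\{0,1,2,\dots\}$, with $S(\xi)$ sub-exponential, for which this algorithm satisfies Assumptions 1–3 and Properties 1–3, but*
$$P\{D(X_k)\ge1\text{ infinitely often}\}\ge1/2$$
*and $(f(X_k))$ is not an almost-supermartingale.*

*Proof* *(Construction)* Call $\{4j,\dots,4j+3\}$ *cell* $j$. Let $a_j:=\theta/(j+1)$, with $\theta>0$ chosen below. Put $h_0:=0$ and
$$f(4j)=f(4j+1)=h_j,\qquad f(4j+2)=f(4j+3)=h_j+a_j,$$
$$h_{j+1}:=\begin{cases}h_j+a_j/2,&h_j<1,\\0,&h_j\ge1.\end{cases}$$
Then $f\ge0$ and $f(4j+4)<f(4j+3)$. The points outside $\mathcal L$ are those of the form $4j+2$ or $4j+3$. Since $\sum_ja_j=\infty$, infinitely many $j$ have $h_j\ge1$. For these $j$, we have $f(4j+4)=0$ and $D(4j+3)\ge1$.

Let $F(x,\xi):=f(x)+c(x)\xi$, where $\xi$ is standard normal and $c(0),c(1),\dots$ repeats the pattern $0,1,2,3,3,2,1,0$. Then $S(\xi)=3|\xi|$. Assumptions 1–3 and Properties 2 and 3 are immediate.

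*(Transitions)* Differences across a cell boundary carry no noise. So w.p.1 the algorithm moves from $4j+3$ to $4j+4$, and it never moves back. Every other point has a neighbor in its cell with the same objective value. That neighbor's ratio has limit superior $+\infty$ by the law of the iterated logarithm. Hence every test ends w.p.1.

Within a cell, $c$ has constant slope $1$ or $-1$. At $m=\lambda_k$, the neighbors of $x$ in its own cell therefore have ratios
$$T(x\pm1)=\frac{\pm G+\sqrt{\lambda_k}\,\big(f(x)-f(x\pm1)\big)}{s}.$$
Here $G$ is standard normal, and the sample standard deviation $s$ is independent of $G$ with $\mathbb E[s^2]\le1$. Put $t:=\sup_{\nu\ge1} t_{\alpha,\nu}<\infty$ and $p:=\frac34P\{G\ge2t+1\}$. By Markov's inequality, each of the events $\{\pm G\ge2t+1,\ s\le2\}$ has probability at least $p$.

On the event with the minus sign, the algorithm moves from $4j+2$ to its best neighbor $4j+1$. Together with the move from $4j+3$, this gives Property 1 with $\kappa=p$. The event with the plus sign shows that, from any point of cell $j$,

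$$\text{the move is to the right with probability at least }p,\quad\text{provided }a_j\sqrt{\lambda_k}\le1.\tag{6}$$

*(Escape)* We start at $k=1$ and allow any value of $X_1$, so the special initial iteration in the pseudocode of [7] plays no role. Realize the Markov chain $(X_k)_{k\ge1}$ using i.i.d. uniform variables $U_k$, moving right exactly when $U_k$ is at most the current probability of doing so.

Let $I_n$ indicate that $U_{4n+1},\dots,U_{4n+4}$ are all at most $p$, and let $N_n:=\sum_{i=0}^{n-1}I_i$. The strong law gives $N_n/n\to p^4$ w.p.1. So there is $\beta>0$, depending only on $p$, for which the event
$$\mathcal H:=\{1+N_n\ge\beta(n+1)\text{ for all }n\ge0\}$$
has probability at least $1/2$. Set $\theta:=\beta/6$.

Let $J_n$ be the cell of $X_{4n+1}$; it is nondecreasing in $n$. We claim that $J_n\ge N_n$ on $\mathcal H$. This is clear for $n=0$. If it holds for $n$, then for $4n+1\le k\le4n+4$,
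$$a_{J_n}\sqrt{\lambda_k}\le\frac{\theta(4n+6)}{\beta(n+1)}\le1.$$
If $I_n=1$, then (6) makes the chain move right until it leaves cell $J_n$, which takes at most four moves. Thus $J_{n+1}\ge J_n+I_n$, proving the claim.

On $\mathcal H$, the chain therefore tends to infinity by unit steps and visits every large integer. Hence $D(X_k)\ge1$ infinitely often. Also, $f(X_k)\ge1$ infinitely often and $f(X_k)=0$ infinitely often. A nonnegative almost-supermartingale converges w.p.1 [9], so $(f(X_k))$ is not one. □

**Remark 1** Theorem 3 of [7] bounds the probability of being outside $\mathcal L$ at or after iteration $k$ by a multiple of $\exp(-c'(k-1)^{1+\gamma})$, for some $c'>0$. This bound needs further hypotheses. Run the rule above on $\mathcal X=\{0,1,2,3\}$ with objective values $1,1,1,0$, with $F(x,\xi)=f(x)+x\xi$, and with $x_0=0$. Mild coercivity is vacuous. The only point outside $\mathcal L$ is $2$, where Property 1 follows from the event with the plus sign. The algorithm moves from $0$ to $1$ w.p.1, and by symmetry from $1$ to each neighbor with probability $1/2$. Thus $P\{X_{2n}\notin\mathcal L\}\ge2^{-n}$ for $n\ge1$, for any choice of $\lambda_k\ge2$.

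## A Path-dependent constants

Properties 1 and 3 are worded in [7] in a way that could allow $k_0$ and $R$ to be random. A truncation handles this reading. We use two classical results, for processes adapted to $(\mathcal F_k)$.

- *Lévy* [11, Sect. 12.15]. If $G_k\in\mathcal F_{k+1}$, then $\sum_kP\{G_k\mid\mathcal F_k\}<\infty$ w.p.1 on the event that only finitely many $G_k$ occur.
- *Robbins–Siegmund* [9]. If $V_k,W_k,Y_k\ge0$ satisfy $\mathbb E[V_{k+1}\mid\mathcal F_k]\le V_k-W_k+Y_k$ and $\sum_kY_k<\infty$ w.p.1, then w.p.1, $V_k$ converges and $\sum_kW_k<\infty$.

**Proposition 2** *Assume the hypotheses of Theorem 1, except that $k_0$ and $R$ are random and finite w.p.1. Assume also that $v:=\mathbb E[S(\xi)^2]<\infty$, as holds in [7]. Then $(f(X_k))$ is an almost-supermartingale and $\sum_kD(X_k)<\infty$ w.p.1. If $f$ is mildly-coercive, then w.p.1, $X_k\in\mathcal L$ for all large $k$.*

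*Proof* Let $\mu:=\mathbb E[S(\xi)]$ and $H_k:=\sup_{m\ge\lambda_k}m^{-1}\sum_{i\le m}S(\xi_{k,i})$. Lemma 1 gives $\mathbb E[(H_k-\mu)^2\mid\mathcal F_k]\le4v/\lambda_k$. Property 2 gives $f(X_{k+1})\le\min\{f(X_k),f(\widetilde X_k)\}+2H_k$. In particular $f(X_k)$ is integrable, and so is $D(X_k)\le f(X_k)-f_*$.

Fix an integer $r\ge1$ and let $G_k:=\{\|X_{k+1}-X_k\|>r\}$. Let $X'_{k+1}$ equal $\widetilde X_k$ on $G_k$ and $X_{k+1}$ otherwise. The derivation of (2) involves only iteration $k$. For large $k$, it therefore applies with $R=r$ to the step from $X_k$ to $X'_{k+1}$, on the $\mathcal F_k$-measurable event that $X_k\in\mathcal L$ or $P\{A_k\mid\mathcal F_k\}\ge\kappa$. Moreover,
$$f(X_{k+1})-f(X'_{k+1})\le2H_k\mathbb I\{G_k\}\le2(\mu+1)\mathbb I\{G_k\}+2(H_k-\mu)^2.$$
Hence, w.p.1, for all large $k$,
$$Y_k:=\Big(\mathbb E[\Delta_k\mid\mathcal F_k]+\tfrac\kappa2D(X_k)\Big)^+\le y_k+2(\mu+1)P\{G_k\mid\mathcal F_k\}+8v/\lambda_k.$$
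By Lévy's result, $\sum_kY_k<\infty$ w.p.1 on $\{R\le r\}$. Since $Y_k$ does not depend on $r$, the sum is finite w.p.1.

Thus (2) holds with the positive, integrable, summable terms $Y_k+2^{-k}$ in place of $y_k$, which gives the almost-supermartingale property. The Robbins–Siegmund theorem, applied to $f(X_k)-f_*$, gives $\sum_kD(X_k)<\infty$ w.p.1. For mildly-coercive $f$, absorption follows because $D$ is bounded away from zero outside $\mathcal L$. □
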